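\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pmi}{\mathrm{pmi}}
\newcommand{\eps}{\varepsilon}

\title{How Many Rocks? Characterizing Single-Task Forecast Elicitation without Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kong and Schoenebeck showed that forecasts for an unobserved outcome can be elicited on a single task, by paying conditionally independent agents the pointwise mutual information between their reports. We determine what form any other solution must take.

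With $k\geq3$ outcomes and any number of agents, every truthful payment rule is, on reports without zero entries, a weighted sum of conditional pointwise mutual informations plus a term that the agent cannot influence. No regularity is assumed. With fewer agents than outcomes, this holds even if truthfulness is required only for arbitrarily weak signals. In particular, their mechanism is essentially the only truthful one for two agents.

If no agent ever rules out an outcome, a large enough panel of peers escapes this restriction and can replace the ground truth. We find the exact size of that panel. A nontrivial contract in which the agent's choice affects her pay under $b$ outcomes can be reproduced without verification, up to scale and offset, if and only if there are at least $b(k-1)$ peers. Every strictly proper scoring rule therefore takes exactly $k(k-1)$ peers.
\end{abstract}

\section{Introduction}

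When the outcome of a forecasting task is eventually observed, the truthful reward schemes are the proper scoring rules. They are completely understood: essentially every convex function gives one \cite{mccarthy,savage,gneiting}. This lets a designer choose a rule to fit her budget or the decision she faces. The present paper gives a corresponding description for a single task whose outcome is never observed.

Our running example is ``what will a school reform do to its pupils' earnings thirty years from now?'' The ground truth $Y$ is one of three outcomes: lower them, leave them unchanged, or raise them. Several experts hold evidence about $Y$ that is independent conditioning on $Y$. We know the prior of $Y$, but nothing about the quality or format of anyone's evidence. Each expert reports a forecast and must be paid today.

Kong and Schoenebeck \cite{ks18} found one way to do this. If the prior is $\pi$ and two experts report $p$ and $q$, their \emph{common ground mechanism} pays both
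\[
\log\sum_y \frac{p_y\,q_y}{\pi_y}.
\]
For a batch of similar tasks, the same paper gives a whole family of mechanisms, indexed by a convex function $f$. For one task it gives only the logarithm. This suggests a first question.

\medskip
(*Characterization) \emph{What are all the truthful single-task mechanisms? Is Shannon mutual information one option among many?}
\medskip

We may also already have a contract that we would use if $Y$ were available, such as the Brier score or a bet on whether the reform helps. This suggests a second question.

\medskip
(**Simulation) \emph{How many peers' forecasts does it take to reproduce a given contract exactly, without access to $Y$?}

\paragraph{Our contribution} We answer both questions for $k\geq 3$ outcomes.

\begin{description}
\item[Characterization] For any number $n$ of agents, a truthful mechanism must pay each agent a weighted sum of \emph{conditional} pointwise mutual informations (Theorem~\ref{thm:char}). Each term treats the reports of some peers as public and gives the log score for predicting the remaining peers. Its weight may depend on the public reports. The designer chooses the weights and an offset, and nothing else.

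When $n<k$, the conclusion holds even if all forecasts are promised to lie in an arbitrarily small neighborhood of the prior. It follows that the common ground mechanism is unique for two agents. It also follows that the designer must know the prior: a rule that is truthful for two different priors ignores the agent's report.

\item[Simulation] Suppose that no peer ever assigns probability zero to an outcome. Take any nontrivial contract, and let $b$ be the number of outcomes under which the agent's choice affects her pay. Exactly $b(k-1)$ peers are needed to reproduce it up to a positive scale and an offset (Theorem~\ref{thm:sim}). The number is $k(k-1)$ for every strictly proper scoring rule. It is also $k(k-1)$ for the one-bit question ``is the event $E$ more likely than not?''
\end{description}

In the running example, one peer is enough to elicit an expert's entire forecast, but only with the logarithm. Paying her the Brier score takes six peers. So does rewarding a bare yes or no on whether the reform probably helps.

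\paragraph{Technical contribution} Every information structure for the peers turns the payment rule into an ordinary proper scoring rule, which is a gradient field. The dependence on each peer's information structure is linear, so we may also use \emph{signed} information structures. We choose these so that each peer obstructs the symmetry of the Hessian for at most one pair of outcomes. With fewer than $k-1$ peers the unobstructed pairs form a connected graph, and this forces the logarithm. When peers can rule out outcomes, a different test works for every number of peers.

For simulation, the construction is short and the work is in the lower bound. A simulator is a priori an arbitrary function. We show by a divisibility argument that it is a sum of terms, each a Laurent polynomial in one peer's report. Its scale factor is then a polynomial that vanishes on $b(k-1)$ explicit subspaces, and its degree is the number of peers. Nonnegativity of the scale factor gives the exact bound on this degree.

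\subsection{Applications}

Chen, Shen and Zheng \cite{csz} buy datasets by paying the pointwise mutual information between the posteriors they induce. Our characterization describes the alternatives open to a buyer whose rule depends only on those posteriors and must work for every likelihood model.

The simulator of Section~\ref{sec:sim} turns a panel's forecasts into a vector whose expectation, given $Y$, is a positive multiple of the indicator vector of $Y$. This vector can replace the outcome in any mechanism where risk-neutral participants care only about their payments, such as a prediction market. The participants must not see the panel's reports, and their signals must be independent of the panel's conditioning on $Y$. They may be arbitrarily correlated with each other.

\subsection{Related work}

\paragraph{Mechanism design} Single-task elicitation without verification begins with peer prediction \cite{mrz}, where the designer knows the joint distribution of signals, and the Bayesian truth serum \cite{prelec}, where agents also predict each other. Our model is that of \cite{ks18}, where agents report only a forecast of $Y$. Its logarithmic payment was extended to many agents in \cite{csz}. Conditional mutual information has been used as a payment in \cite{ks19,sy}. That such payments are truthful is therefore a known idea, and our contribution is the converse.

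The closest characterizations are those of Frongillo and Witkowski \cite{fw}, who describe mechanisms for finitely many signals by power diagrams, and Zheng, Yu and Chen \cite{zyc}. The latter show that the mechanisms of \cite{ks18} succeed on every instance of their setting that is elicitable at all. We identify the payment rules themselves. With many similar tasks and discrete reports, Kong's determinant mechanism \cite{kong20} pays an unbiased estimate of a polynomial in the distribution of reports, and \cite{aznag,kong26} study what is possible with a given number of tasks. We share their view of expected payments as polynomials. Here the degree counts peers on one task.

\paragraph{Proxies for the ground truth} Proxy scoring rules \cite{witkowski} assume that an unbiased proxy is available. Surrogate scoring rules \cite{liu}, following work on noisy labels \cite{natarajan}, correct a noisy proxy using error rates that are known or estimated from many tasks. Self-resolving prediction markets \cite{skc} use a well-informed final agent, and the number of agents they need depends on quantitative assumptions about the signals. Our notion of simulation is modeled on surrogate scoring rules. It is exact on one task, with a panel whose size does not depend on the strength of the signals.

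\paragraph{Proper scoring rules} With at least three outcomes, the log score is essentially the only proper rule that depends only on the probability given to the realized outcome \cite{shuford,savage,bernardo}. Section~\ref{sec:all} uses a variant of this classical argument. We do not assume locality; the needed form of it follows from truthfulness.

\section{Preliminaries}

Let $\Sigma=\{1,\dots,k\}$, and let $\Delta^\circ$ be the set of distributions on $\Sigma$ with no zero entry. We write $e_y$ for the unit vectors and $\one$ for the all-ones vector. Throughout, $\Omega\subseteq\Delta^\circ$ is convex and relatively open. Functions of $p\in\Omega$ are extended to the open cone over $\Omega$ so as to be invariant under scaling. Derivatives $\partial_y=\partial/\partial p_y$ are taken on this cone, in the sense of distributions. A locally integrable scale-invariant function $F$ satisfies Euler's identity $\sum_y p_y\partial_yF=0$.

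\subsection{Proper scoring rules}

A map $s:\Omega\to\R^k$ is a \emph{proper scoring rule} if $p\cdot s(p)\geq p\cdot s(\hat p)$ for all $p,\hat p\in\Omega$. It is \emph{strictly proper} if equality requires $\hat p=p$.

\begin{lemma}\label{lem:proper}
A proper scoring rule $s$ is locally bounded and Lebesgue measurable, and $\partial_zs_y=\partial_ys_z$ for all $y,z$. If $s$ agrees almost everywhere with a continuous function, then it agrees with that function everywhere.
\end{lemma}

This is standard convex analysis; a proof is in the appendix.

\subsection{Signed measures}

For an open cone $C\subseteq\R^k_{>0}$, let $M$ be the space of finitely supported signed measures on $C$. We write $\nu(f)=\int f(u)\,d\nu(u)$, and we say that $\nu$ \emph{kills} $f$ if $\nu(f)=0$. The measure with density $f$ with respect to $\nu$ is $f\nu$. For a function $F$ on $C^m$ with values in a vector space, put
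\[
F[\nu_1,\dots,\nu_m]=\int F\,d(\nu_1\otimes\dots\otimes\nu_m).
\]
Every multilinear map on $M^m$ arises in this way, since the point masses $\delta_u$ form a basis of $M$.

If $f_1,\dots,f_r$ are linearly independent functions on $C$, then $\nu\mapsto(\nu(f_i))_i$ maps $M$ onto $\R^r$. So $M$ has a basis consisting of measures $\nu_1,\dots,\nu_r$ with $\nu_i(f_j)=\delta_{ij}$, together with measures that kill every $f_j$. We call this a basis \emph{adapted} to $f_1,\dots,f_r$. We will often use that distinct Laurent monomials $u^\alpha$, $\alpha\in\mathbb Z^k$, are linearly independent on $C$.

\section{General Model and Assumptions}

The ground truth $Y\in\Sigma$ has a prior $\pi\in\Delta^\circ$ that the designer knows. There are $n=m+1$ risk-neutral agents, each with a private signal from a finite set. The designer knows neither the signal sets nor the distributions of the signals.

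\begin{assumption}[Conditional independence]
The agents' signals are mutually independent conditioning on $Y$.
\end{assumption}

Truthfulness constrains each agent's payment separately. We therefore fix one agent, Alice, and call the others her \emph{peers}, indexed by $[m]=\{1,\dots,m\}$.

\subsection{Experiments}

An \emph{experiment} is a finitely supported nonnegative measure $\mu$ on $\R^k_{\geq0}\setminus\{0\}$ with $\int u\,d\mu=\one$. Given $Y=y$, its holder draws the likelihood vector $u$ with probability $u_y\mu(\{u\})$. Her posterior is then proportional to $(\pi_yu_y)_y$. Every finite signal gives an experiment, and conversely. The \emph{rank} of an experiment is the dimension of the span of its support.

For $\Omega\ni\pi$, an \emph{$\Omega$-experiment} is one whose posteriors all lie in $\Omega$. Equivalently, it is supported on the corresponding open cone $C\ni\one$ of likelihood vectors. A \emph{full-support} experiment is a $\Delta^\circ$-experiment. Let
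\[
M_0=\Big\{\nu\in M:\ \int u\,d\nu=|\nu|\,\one\ \text{ for some real number }|\nu|\Big\}.
\]
Here $|\nu|$ is a linear functional and may be negative.

Every $u\in C$ lies in the support of an $\Omega$-experiment, namely $t\delta_u+\delta_{\one-tu}$ for small $t>0$. Adding large multiples of such experiments makes any $\nu\in M_0$ nonnegative. Hence the $\Omega$-experiments span $M_0$.

\subsection{Truthful payment rules}

Since $\pi$ is known, a peer's forecast $q_j$ is equivalent to the direction of $\ell_j=(q_j(y)/\pi_y)_y$. Alice's payment is thus a real function $S(p;\ell)$ of her report $p$ and of $\ell=(\ell_1,\dots,\ell_m)$, invariant under scaling each argument. For a randomized mechanism, $S$ is the mean payment. We consider only reports $p\in\Omega$, so infinite penalties on the boundary play no role. We do not assume that $S$ is continuous or measurable.

For $T\subseteq[m]$ write $\ell_T=(\ell_j)_{j\in T}$ and
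\[
\Lambda_T(y)=\prod_{j\in T}\ell_j(y),\qquad K_T(p)=\sum_yp_y\Lambda_T(y),\qquad \Lambda=\Lambda_{[m]},\qquad K=K_{[m]}.
\]
If the peers are honest and hold experiments $\mu=(\mu_1,\dots,\mu_m)$, Alice faces the scoring rule
\[
s^\mu_y(p)=\E[S(p;\ell)\mid Y=y]=\int\Lambda(y)\,S(p;\ell)\,d(\mu_1\otimes\dots\otimes\mu_m).
\]

\begin{definition}[Truthful]
$S$ is \emph{truthful} if $s^\mu$ is proper on $\Delta^\circ$ for all experiments $\mu_1,\dots,\mu_m$. It is \emph{truthful on $\Omega$} if $s^\mu$ is proper on $\Omega$ for all $\Omega$-experiments.
\end{definition}

Any $p\in\Omega$ can be Alice's posterior, so this says that honesty is a best response to honesty. Requiring it only for experiments of rank $k$ would change nothing: mix in a small amount of a rank-$k$ experiment and take the limit.

\section{Characterization: truthful mechanisms pay mutual information}

\subsection{Conditional mutual information mechanisms}

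For $T\subsetneq[m]$ define
\[
\pmi_T(p;\ell)=\log\frac{K(p)}{K_T(p)}-\log\frac{K(\pi)}{K_T(\pi)}.
\]
Let $P_p$ be the distribution of $\ell$ when $Y\sim p$. Then
\[
P_p(\ell_{T^c}\mid\ell_T)=\frac{K(p)}{K_T(p)}\prod_{j\notin T}\mu_j(\{\ell_j\}).
\]
So under honest reporting, $\pmi_T$ is the pointwise mutual information between Alice's signal and the signals outside $T$, conditioning on the signals in $T$.

\paragraph{Conditional mutual information mechanism} Fix real functions $g$ and $(h_T)_{T\subsetneq[m]}$.
\begin{description}
\item[Report] Every agent reports a forecast for $Y$.
\item[Payment] Alice receives
\begin{equation}\label{eq:form}
S(p;\ell)=g(\ell)+\sum_{T\subsetneq[m]}h_T(\ell_T)\,\pmi_T(p;\ell).
\end{equation}
\end{description}

If Alice believes $p$ and reports $\hat p$, her expected loss is
\begin{equation}\label{eq:loss}
\sum_{T\subsetneq[m]}\E_{\ell_T\sim P_p}\Big[h_T(\ell_T)\,D_{KL}\big(P_p(\cdot\mid\ell_T),\,P_{\hat p}(\cdot\mid\ell_T)\big)\Big].
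\end{equation}
The mechanism is truthful exactly when \eqref{eq:loss} is always nonnegative. Nonnegative weights suffice. Negative weights can also occur: for $m=2$, the rule $\pmi_\emptyset-\pmi_{\{1\}}$ is the common ground mechanism played against peer 1.

\begin{theorem}\label{thm:char}
Let $k\geq3$.
\begin{description}
\item[(a) Any number of agents] If $S$ is truthful, then it has the form \eqref{eq:form} whenever all reports lie in $\Delta^\circ$.
\item[(b) Arbitrarily weak signals] If $n<k$ and $S$ is truthful on some $\Omega\ni\pi$, then it has the form \eqref{eq:form} whenever all reports lie in $\Omega$.
\end{description}
\end{theorem}

Thus the truthful rules span exactly the space of rules \eqref{eq:form}. Before the proof we record two consequences. The first is the case $m=1$ of part (b), together with \eqref{eq:loss}.

\begin{corollary}[Uniqueness of the common ground mechanism]
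Let $k\geq3$ and $n=2$. A rule is truthful on $\Omega$ if and only if, on reports $p,q\in\Omega$, it pays
\[
h\log\sum_y\frac{p_yq_y}{\pi_y}+g(q)
\]
for some constant $h\geq0$ and some function $g$.
\end{corollary}

\begin{corollary}[The prior must be known]\label{cor:prior}
Suppose that one function of the reported forecasts satisfies the hypothesis of (a) for two different priors, or the hypothesis of (b) for two different priors in $\Omega$. Then, on the reports covered by the theorem, it does not depend on Alice's report.
\end{corollary}

The proof of Corollary~\ref{cor:prior} is in the appendix.

\subsection{Any number of agents}\label{sec:all}

We test the mechanism against peers who sometimes learn the ground truth, and against peers who rule out one outcome.

\begin{proof}[Proof of Theorem~\ref{thm:char}(a)]
Take any profile $\ell$, scaled so that all entries are at most 1. For $T\subseteq[m]$ and $y$ with $\Lambda_T(y)>0$, let $\sigma_{T,y}(p)$ be the payment when the peers in $T$ report $\ell_T$ and all other peers report $e_y$. Put
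\[
D_{T,y}=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\sigma_{U,y},\qquad\text{so that}\qquad \sigma_{T,y}=\sum_{U\subseteq T}D_{U,y}.
\]
We read $\Lambda_T(y)D_{T,y}$ as zero when $\Lambda_T(y)=0$.

\medskip\noindent\emph{Step 1: symmetry.}
Let $\mu^T$ give each $j\in T$ the experiment $\delta_{\ell_j}+\sum_y(1-\ell_j(y))\delta_{e_y}$, and each other peer the experiment $\sum_y\delta_{e_y}$. Given $Y=y$, peer $j\in T$ reports $\ell_j$ with probability $\ell_j(y)$, and otherwise reports $e_y$. Hence
\begin{equation}\label{eq:mobius}
s^{\mu^T}_y=\sum_{U\subseteq T}\Lambda_U(y)D_{U,y}.
\end{equation}
By M\"obius inversion, $(\Lambda_T(y)D_{T,y})_y$ is a linear combination of proper scoring rules. By Lemma~\ref{lem:proper}, all the functions above are locally integrable and
\begin{equation}\label{eq:curl}
\partial_x\big(\Lambda_T(y)D_{T,y}\big)=\partial_y\big(\Lambda_T(x)D_{T,x}\big).
\end{equation}
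This identity is linear in $S$. It therefore remains valid if we subtract from $S$ any rule \eqref{eq:form}, since such a rule is a difference of two truthful ones. Steps 2 and 3 use only \eqref{eq:curl}.

\medskip\noindent\emph{Step 2: locality.}
From now on $\ell$ has positive entries. Fix $T\subsetneq[m]$ and $x\in\Sigma$. Let $\ell'$ agree with $\ell$ on $T$ and equal $\one-e_x$ outside $T$, and use primes for the associated quantities. For $y\neq x$ we have $S(\cdot\,;\ell')=\sum_UD'_{U,y}$.

If $U\not\subseteq T$, then $\Lambda'_U(x)=0$, so \eqref{eq:curl} gives $\partial_xD'_{U,y}=0$. The terms with $U\subseteq T$ sum to $\sigma_{T,y}$. Thus $\partial_x\sigma_{T,y}=\partial_xS(\cdot\,;\ell')$, which is the same for all $y\neq x$.

\medskip\noindent\emph{Step 3: removing one layer at a time.}
Let $0\leq r<m$. Suppose that $d\sigma_{U,y}=0$ for all $|U|<r$, all positive $\ell_U$ and all $y$. This is vacuous for $r=0$.

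Take $|T|=r$. Then $dD_{T,y}=d\sigma_{T,y}$. By Step 2 and \eqref{eq:curl}, there is a single distribution $\rho$ with $\partial_x\sigma_{T,y}=\Lambda_T(x)\rho$ for all $x\neq y$. Euler's identity determines $\partial_y\sigma_{T,y}$, and we obtain
\[
d\sigma_{T,y}=\eta\,\omega_y,\qquad\text{where }\ \eta=-\rho K_T\ \text{ and }\ \omega_y=d\log\frac{p_y}{K_T}.
\]
Differentiating gives $d\eta\wedge\omega_1=d\eta\wedge\omega_2=0$.

The smooth forms $\omega_1,\omega_2$ are linearly independent at every point. Indeed, if $a\omega_1+a'\omega_2=0$, the coefficient of $dp_3$ gives $a+a'=0$, and then $a=a'=0$. Expanding $d\eta$ in a local coframe that contains $\omega_1$ and $\omega_2$ shows $d\eta=0$. So $\eta$ is a constant, which we call $h_T(\ell_T)$.

Set $h_T=0$ when some report in $T$ has a zero entry, and subtract $\sum_{|T|=r}h_T\pmi_T$ from $S$. This leaves $\sigma_{U,y}$ unchanged for $|U|<r$. For $|T|=r$, it subtracts $h_T\log(p_y/K_T)$ and a constant from $\sigma_{T,y}$. So the supposition now holds for $r+1$.

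Once it holds for $r=m$, equation \eqref{eq:curl} with $T=[m]$ says that the remaining rule $\tilde S$ satisfies $\Lambda(y)\partial_x\tilde S=\Lambda(x)\partial_y\tilde S$. Multiply by $p_y$ and sum over $y$. Euler's identity gives $K\partial_x\tilde S=0$. Hence \eqref{eq:form} holds for almost every $p$.

\medskip\noindent\emph{Step 4: equality everywhere.}
Return to the original $S$. By Step 3, each $\sigma_{T,y}$ agrees almost everywhere with a continuous function. By \eqref{eq:mobius} and Lemma~\ref{lem:proper}, each $s^{\mu^T}$ is continuous. By M\"obius inversion so is each $D_{T,y}$, and hence so is $S(\cdot\,;\ell)$. Thus \eqref{eq:form} holds for every $p$.
\end{proof}

\subsection{Arbitrarily weak signals}

Peers who learn the ground truth are no longer available. We replace them by signed measures.

\begin{proof}[Proof of Theorem~\ref{thm:char}(b)]
Here $m\leq k-2$. We use twice that a complete graph on $v$ vertices stays connected after deleting at most $v-2$ edges.

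For $\nu_1,\dots,\nu_m\in M_0$, put $s^\nu_y(p)=S(p;\cdot)[u_y\nu_1,\dots,u_y\nu_m]$. Since experiments span $M_0$, the map $s^\nu$ is a linear combination of the proper scoring rules $s^\mu$.

\medskip\noindent\emph{Step 1: the scoring rules determine $S$.}
Take a basis of $M$ adapted to the functions $u_x/u_y-1$, $x\neq y$. Each basis element kills all but at most one of them. Since $m<k$, for every basis tuple $(\beta_1,\dots,\beta_m)$ there is a $y$ such that every $\beta_j$ kills $u_x/u_y-1$ for all $x$. Then $\nu_j=\beta_j/u_y$ lies in $M_0$, and $S(p;\cdot)[\beta]=s_y^\nu(p)$.

Hence each $S(\cdot\,;\ell)$ is a finite linear combination of functions $s^\mu_y$. In particular, it is locally integrable.

\medskip\noindent\emph{Step 2: decomposing the gradient.}
Put $t_z(\ell)=\partial_zS(\cdot\,;\ell)/\Lambda(z)$. For $y<z$ let
\[
E_{yz}=\Big\{\frac{u_x-u_y}{u_yu_z}:\ x\neq y,z\Big\}.
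\]
Apply $\partial_zs_y=\partial_ys_z$ to the measures $\nu_j/(u_yu_z)$. This gives
\begin{equation}\label{eq:edge}
t_y[\nu]=t_z[\nu]\quad\text{whenever every $\nu_j$ kills $E_{yz}$ and $1/u_y-1/u_z$.}
\end{equation}

The functions $1/u_y$ and the members of all the $E_{yz}$ are linearly independent. Take a basis adapted to them, and let $\gamma_y$ be the element dual to $1/u_y$. Every other basis element kills all the $1/u_y$. It also kills all the sets $E_{yz}$ except possibly one, in which case we say that it \emph{blocks} the edge $yz$.

We claim that there are distribution-valued functions $\rho_T(\ell_T)$ with
\begin{equation}\label{eq:decomp}
t_z[\nu]=\sum_{T\subseteq[m]}\rho_T[\nu_T]\prod_{j\notin T}\nu_j(1/u_z)\qquad\text{for all }z.
\end{equation}
Each summand satisfies \eqref{eq:edge}, so we may subtract summands as we find them. Let $0\leq r\leq m$. Suppose that, for every $z$, the remaining $t_z$ vanishes on basis tuples with fewer than $r$ entries equal to $\gamma_z$.

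Fix $T$ with $|T^c|=r$ and a basis tuple $\beta_T$. Let $Z$ be the set of $z$ such that $\gamma_z$ does not occur in $\beta_T$. For $z\in Z$ put $\tau_z=t_z[\beta_T,\gamma_z,\dots,\gamma_z]$. If $y,z\in Z$ and no entry of $\beta_T$ blocks $yz$, apply \eqref{eq:edge} with $\gamma_y+\gamma_z$ in every position of $T^c$. After expanding, the supposition leaves only $\tau_y=\tau_z$.

If $i$ entries of $\beta_T$ are among the $\gamma$'s, then $|Z|\geq k-i$, and at most $m-i\leq|Z|-2$ edges are blocked. So $\tau_z$ is the same for all $z\in Z$. Call this value $\rho_T[\beta_T]$, and extend multilinearly. Subtracting the summands with $|T^c|=r$ establishes the supposition for $r+1$. After $r=m$ nothing remains, which proves \eqref{eq:decomp}.

On point masses, \eqref{eq:decomp} reads
\begin{equation}\label{eq:grad}
\partial_zS(\cdot\,;\ell)=\sum_{T\subseteq[m]}\rho_T(\ell_T)\,\Lambda_T(z).
\end{equation}
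By construction, each $\rho_T(\ell_T)$ is a finite linear combination of first derivatives of scale-invariant functions. Therefore $\sum_yp_y\partial_y\rho_T=-\rho_T$.

\medskip\noindent\emph{Step 3: each summand is a gradient.}
Put $a_{T,y}(\ell_T)=\partial_y\rho_T(\ell_T)/\Lambda_T(y)$. Substitute \eqref{eq:grad} into $\partial_y\partial_zS=\partial_z\partial_yS$ and divide by $\Lambda(y)\Lambda(z)$:
\begin{equation}\label{eq:second}
\sum_{U\subseteq[m]}(a_{U,y}-a_{U,z})(\ell_U)\prod_{j\notin U}\frac1{\ell_j(y)\ell_j(z)}=0.
\end{equation}
We show by downward induction on $|T|$ that $a_{T,y}$ does not depend on $y$.

Take a basis adapted to the functions $1/(u_yu_z)$, $y<z$, and a basis tuple $\beta_T$. For all but at most $m$ edges $yz$, every entry of $\beta_T$ kills $1/(u_yu_z)$. For such an edge, integrate \eqref{eq:second} against $\beta_T$ on $T$ and $\delta_\one$ elsewhere. The terms with $U\not\supseteq T$ are killed, and those with $U\supsetneq T$ vanish by induction. Thus $a_{T,y}[\beta_T]=a_{T,z}[\beta_T]$. Since $m\leq k-2$, these edges connect $\Sigma$, and the induction is complete.

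\medskip\noindent\emph{Step 4: integrating.}
We now have $\partial_y\rho_T=a_T\Lambda_T(y)$ for a single $a_T$. Multiplying by $p_y$ and summing gives $a_TK_T=-\rho_T$. Hence $\partial_y(K_T\rho_T)=0$, and $\rho_T=\lambda_T(\ell_T)/K_T$ for a real number $\lambda_T(\ell_T)$.

By \eqref{eq:grad}, $S(\cdot\,;\ell)$ equals $\sum_T\lambda_T\log K_T$ plus a constant, almost everywhere. Euler's identity gives $\sum_T\lambda_T=0$. This is \eqref{eq:form}, with $h_T=-\lambda_T$ evaluated at $\ell_j=q_j/\pi$.

Finally, each $s^\mu$ is continuous by Lemma~\ref{lem:proper}. By Step 1 so is $S(\cdot\,;\ell)$, and the equality holds everywhere.
\end{proof}

\section{Simulation: the number of peers that replaces the ground truth}\label{sec:sim}

In this section experiments have full support, so $C=\R^k_{>0}$. A \emph{contract} is a set $A$ of possible reports together with a map $\varphi:A\to\R^k$. Alice would be paid $\varphi_y(a)$ if she reported $a$ and we observed $Y=y$.

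The contract is \emph{nontrivial} if some difference $\varphi(a)-\varphi(a')$ has both a positive and a negative entry. Otherwise Alice's ranking of the reports does not depend on her belief. The \emph{support} $B$ of the contract is the set of $y$ for which $\varphi_y$ is not constant.

\begin{definition}[Simulation]
A payment rule $S(a;\ell)$ \emph{simulates} $\varphi$ if, for all full-support experiments $\mu=(\mu_1,\dots,\mu_m)$, there are $c(\mu)\geq0$ and $d(\mu)\in\R^k$ with
\[
\E[S(a;\ell)\mid Y=y]=c(\mu)\,\varphi_y(a)+d_y(\mu)\qquad\text{for all }a,y,
\]
and $c(\mu)>0$ whenever every $\mu_j$ has rank $k$.
\end{definition}

\begin{theorem}\label{thm:sim}
Let $k\geq3$. A nontrivial contract with support $B$ can be simulated with $m$ peers if and only if $m\geq|B|(k-1)$.
\end{theorem}

A strictly proper scoring rule is nontrivial and has $B=\Sigma$. Indeed, if its $y$-component were constant, the report $p$ would remain optimal at the belief $(p+e_y)/2$. So it takes exactly $k(k-1)$ peers.

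For yes-or-no questions, the definition is no stronger than truthfulness. Suppose Alice should answer yes when $p\cdot v>0$ and no when $p\cdot v<0$, where $v$ has entries of both signs. Her expected gain from answering yes is linear in $p$, so it must be a nonnegative multiple of $p\cdot v$. Hence any rule that makes the right answer optimal, and strictly so against rank-$k$ peers, is a simulation. Asking whether a nonempty event $E\subsetneq\Sigma$ is more likely than not thus takes exactly $k(k-1)$ peers.

\subsection{The panel mechanism}

Call $(z,y)$ a \emph{pair} if $z\in B$ and $y\neq z$. There are $|B|(k-1)$ pairs.

\paragraph{Panel mechanism} Assign one peer to each pair.
\begin{description}
\item[Report] Alice reports $a\in A$. Peer $(z,y)$ reports a forecast, with likelihood vector $\ell_{zy}$.
\item[Payment] Alice receives $\sum_{x\in B}w_x(\ell)\varphi_x(a)$, where
\[
w_x(\ell)=\prod_{(z,y)}f^x_{zy}(\ell_{zy}),\qquad
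f^x_{zy}(u)=\begin{cases}\dfrac{u_z}{u_y}-1&\text{if }x=z,\\[3mm]\dfrac{(u_z-u_y)^2}{u_xu_y}&\text{if }x\neq z.\end{cases}
\]
\end{description}
The peers can be paid by the common ground mechanism among themselves.

\begin{proof}[Proof of the upper bound]
Let $\chi_{zy}=\int(u_z-u_y)^2/u_y\,d\mu_{zy}$. This is the $\chi^2$-divergence between the signal distributions of peer $(z,y)$ under the outcomes $z$ and $y$. In both cases of the definition, $\E[f^x_{zy}\mid Y=x]=\chi_{zy}$. For $y\neq x$, one factor of $w_x$ has
\[
\E[f^x_{xy}\mid Y=y]=\int(u_x-u_y)\,d\mu_{xy}=0.
\]
By conditional independence, $\E[w_x\mid Y=y]=c\,\delta_{xy}$ with $c=\prod_{(z,y)}\chi_{zy}$. This is positive as soon as each peer's signal carries some information about her own pair. For $y\notin B$, the constant $c\varphi_y$ is absorbed by $d_y$. Additional peers can be ignored.
\end{proof}

\subsection{The lower bound}

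Fix a simulation with $m$ peers. The span of the differences $\varphi(a)-\varphi(a')$ contains a vector with entries of both signs. A small generic perturbation within this span gives such a vector $v$ whose support is exactly $B$. Let $w(\ell)$ be the corresponding combination of the differences $S(a;\ell)-S(a';\ell)$.

Since experiments span $M_0$, the scale $c$ extends to a multilinear form on $M_0^m$ with
\begin{equation}\label{eq:wave}
w[u_y\nu_1,\dots,u_y\nu_m]=v_y\,c[\nu_1,\dots,\nu_m]\qquad\text{for all }y.
\end{equation}
For $m=0$ this forces $c=0$, because $v$ is not constant. So $m\geq1$. From now on we write $c(\nu)=c[\nu,\dots,\nu]$. This is a nonzero homogeneous polynomial of degree $m$ on $M_0$, and $c(\nu)\geq0$ when $\nu\geq0$.

We first show that $w$ cannot be an arbitrary function.

\begin{lemma}\label{lem:laurent}
If $w$ satisfies \eqref{eq:wave}, then it is a finite sum of terms $\ell_j^\alpha\,g(\ell)$, where $j\in[m]$, $\alpha\in\mathbb Z^k$, and $g$ does not depend on $\ell_j$.
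\end{lemma}

\begin{proof}
Let $\mathcal G_i$ be the space of such sums that use only indices $j\leq i$, with $\mathcal G_0=0$. It is closed under multiplication by Laurent monomials in all the variables.

We first show that $\mathcal G_m$ is a free module over the Laurent polynomial ring
\[
\mathcal R=\R[\Lambda(1)^{\pm1},\dots,\Lambda(k)^{\pm1}].
\]
Let $\mathcal F_j$ be the space of functions that do not depend on $\ell_j$, and let $\mathcal H_j$ be a vector space complement of $\mathcal F_j\cap\mathcal G_{j-1}$ in $\mathcal F_j$. Since $\ell_j^\alpha\mathcal F_j=\Lambda^\alpha\mathcal F_j$, we have
\[
\mathcal G_j=\mathcal G_{j-1}+\sum_\alpha\Lambda^\alpha\mathcal H_j.
\]
This sum is direct. To see this, suppose that a finite sum $\sum_\alpha\Lambda^\alpha g_\alpha$, with $g_\alpha\in\mathcal H_j$, lies in $\mathcal G_{j-1}$. Integrate $\ell_j$ against a signed measure that takes the value 1 on one of the monomials $u^\alpha$ and kills the others. This operation maps $\mathcal G_{j-1}$ into itself. So $g_\alpha$ times a monomial lies in $\mathcal G_{j-1}$, and hence $g_\alpha=0$. Bases of the spaces $\mathcal H_j$ therefore together form an $\mathcal R$-basis of $\mathcal G_m$.

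Since $k\geq3$ and $v$ has entries of both signs, there are two non-proportional positive vectors $p,p'$ orthogonal to $v$. By \eqref{eq:wave}, the function $K(p)w$ integrates to zero against every tuple in $M_0^m$.

Fix a basis $u^{(1)},\dots,u^{(k)}$ of $\R^k$ consisting of positive vectors, with coordinate functions $\psi_i$. The measures $\delta_{\ell_j}-\sum_i\psi_i(\ell_j)\delta_{u^{(i)}}$ lie in $M_0$. Integrating against their product and expanding expresses $K(p)w$ at $\ell$ as a sum of terms, each linear in some $\ell_j$. So $K(p)w\in\mathcal G_m$, and likewise $K(p')w\in\mathcal G_m$.

Now compare coordinates in the identity
\[
K(p')\cdot\big(K(p)w\big)=K(p)\cdot\big(K(p')w\big).
\]
The linear forms $K(p)$ and $K(p')$ are coprime in the unique factorization domain $\mathcal R$. Hence $K(p)$ divides every coordinate of $K(p)w$. So $K(p)w=K(p)\tilde w$ for some $\tilde w\in\mathcal G_m$. As $K(p)$ is positive everywhere, $w=\tilde w$.
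\end{proof}

For an integer $D\geq1$, the \emph{test monomials} of the pair $(z,y)$ are
\[
u_x(u_z/u_y)^r,\qquad x\neq y,\quad 1\leq r\leq D.
\]
For a test monomial $f$ and $\nu\in M_0$, put $\xi_f(\nu)=\nu(f)-|\nu|$.

\begin{lemma}\label{lem:vanish}
There is a $D$ with the following property. If $\nu\in M_0$ and $\xi_f(\nu)=0$ for all test monomials $f$ of some pair, then $c(\nu)=0$.
\end{lemma}

\begin{proof}
For $T\subseteq[m]$, let $w_T$ be $w$ with $\ell_j=\one$ for $j\notin T$. Let $c_T$ be $c$ with $\delta_\one$ in the same positions. These satisfy \eqref{eq:wave} with $|T|$ peers. So $c_\emptyset=0$, and Lemma~\ref{lem:laurent} applies to $w_T$ for $T\neq\emptyset$. Let $\mathcal E$ be the finite set of exponents that occur in the resulting sums. Choose a positive integer $R$ larger than $2\|\alpha\|_\infty$ for all $\alpha\in\mathcal E$, and set $D=mR$.

Fix a pair $(z,y)$ and put $\zeta=u_z/u_y$. Let $M'$ be the space of measures that kill $u_x\zeta^r$ for all $x\in\Sigma$ and $0\leq r\leq D$. If $\nu$ satisfies the hypothesis for this pair, then $\nu-|\nu|\delta_\one\in M'$. The case $x=y$ is covered because $u_y\zeta^r=u_z\zeta^{r-1}$. By multilinearity, it is enough to show that $c_T(\nu)=0$ for all $\nu\in M'$ and $T\neq\emptyset$.

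For $\nu\in M'$, the measures $\zeta^r\nu$ with $0\leq r\leq D$ lie in $M_0$. Since $u_z\zeta^r=u_y\zeta^{r+1}$, equation \eqref{eq:wave} gives $v_zc_T(\zeta^r\nu)=v_yc_T(\zeta^{r+1}\nu)$ for $r<D$. Hence
\[
v_z\,c_T(\nu)=(v_y/v_z)^r\;w_T[u_z\zeta^r\nu,\dots,u_z\zeta^r\nu]\qquad(0\leq r\leq D).
\]
So $c_T(\nu)=0$ if $\nu\in M'$ kills any one of the sets
\[
\mathcal E_i=\{u^\alpha u_z\zeta^{iR}:\alpha\in\mathcal E\},\qquad i=0,\dots,m.
\]

These $m+1$ sets of monomials are disjoint. Given any $\nu\in M'$, we can therefore choose $\nu_i\in M'$ that agrees with $\nu$ on $\mathcal E_i$ and kills the other sets. The polynomial
\[
(t_0,\dots,t_m)\mapsto c_T\Big(\nu+\sum_i(t_i-1)\nu_i\Big)
\]
vanishes on each hyperplane $t_i=0$, so it is divisible by $t_0\cdots t_m$. Its degree is at most $m$, so it is zero. Taking all $t_i=1$ gives $c_T(\nu)=0$.
\end{proof}

If different pairs had disjoint sets of test monomials, the same counting would finish the proof. But for distinct $x,y,z$, the monomial $u_xu_z/u_y$ can belong to both $(z,y)$ and $(x,y)$. Call the test monomials of this form \emph{shared}, and the others \emph{private}. A shared monomial belongs to at most two pairs, and a private one to exactly one. We use nonnegativity to recover the factor of two that sharing could lose.

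\begin{proof}[Proof of the lower bound]
\emph{Step 1: a finite-dimensional space of experiments.}
Let $X$ be the union of the supports of finitely many experiments, and let $W$ be the space of measures in $M_0$ supported on $X$. We choose $X$ so that:
\begin{itemize}
\item[(i)] $c$ is not identically zero on $W$;
\item[(ii)] the functionals $\xi_f$, for $f$ shared, are linearly independent on $W$;
\item[(iii)] for each pair, some $\nu\in W$ is positive at every point of $X$ and has $\xi_f(\nu)=0$ for all shared $f$ of that pair.
\end{itemize}
For (i), include an experiment of rank $k$. For (ii), note that these functionals are independent on $M_0$, which experiments span.

For (iii), include the experiments $\delta_{(\one+\theta)/2}+\delta_{(\one-\theta)/2}$ with $\theta=(e_z\pm e_x)/2$, for all $x\neq z$. When $y\neq x,z$, such an experiment has $\xi_f=\pm\frac14$ for $f=u_xu_z/u_y$, and $\xi_f=0$ for the other shared monomials of $(z,y)$. Start from the sum of all the chosen experiments, and add nonnegative multiples of these to cancel each $\xi_f$.

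\medskip\noindent\emph{Step 2: experiments that move only private coordinates.}
Let $N=D+1$. For a private monomial $f=u_x(u_z/u_y)^r$, put $\kappa_f=rN$ if $x=z$, and $\kappa_f=rN-1$ otherwise. In the second case $r\geq2$, so always $\kappa_f\geq N$.

For a pair $(z,y)$, a vector $\theta\in(0,\frac12)^k$ and $0<\eps<1$, let $\mu^\eps=\delta_u+\delta_{\one-u}$, where
\[
u_z=\theta_z,\qquad u_y=\eps^N\theta_y,\qquad u_x=\eps\,\theta_x\quad(x\neq y,z).
\]
As $\eps\to0$,
\begin{equation}\label{eq:orders}
\begin{aligned}
\eps^{\kappa_f}\xi_f(\mu^\eps)&\to f(\theta)&&\text{if $f$ is private to $(z,y)$,}\\
\eps^{\kappa_f}\xi_f(\mu^\eps)&\to0&&\text{if $f$ is private to another pair,}\\
\xi_f(\mu^\eps)&=O(\eps^{1-N})&&\text{if $f$ is shared.}
\end{aligned}
\end{equation}
To check this, note that the point $\one-u$ contributes $O(1)$, so the first line is immediate. For the second, let $f$ belong to $(z',y')$, with exponent $r$. If $y'\neq y$, then $f(u)=O(\eps^{-D})$ and $D<\kappa_f$. If $y'=y$ and $z'\neq z$, then $f(u)=O(\eps^{r-rN})$ and $rN-r<\kappa_f$. For the third line, a shared monomial has a factor $O(\eps)$ in its numerator.

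For each pair $e$, choose vectors $\theta^{(i)}$, $i\in I_e$, so that the matrix $(f(\theta^{(i)}))$, with $f$ ranging over the private monomials of $e$, is square and invertible. Take the index sets $I_e$ disjoint, and let $\mu_i^\eps$ be the corresponding experiments.

\medskip\noindent\emph{Step 3: passing to the limit.}
For $\nu\in W$ and real $t=(t_i)_i$ put
\[
\nu_{\eps,t}=\nu+\eps^{N-1/2}\sum_it_i\mu_i^\eps,\qquad P_\eps(\nu,t)=c(\nu_{\eps,t}).
\]
Each $P_\eps$ is a nonzero homogeneous polynomial of degree $m$ on the same finite-dimensional space. It is nonnegative when $\nu\geq0$ and $t\geq0$. Normalize each $P_\eps$ to have norm one, and take a convergent subsequence as $\eps\to0$. The limit $P$ has the same properties.

Fix a pair $e$. By \eqref{eq:orders}, the following linear forms in $(\nu,t)$ converge:
\begin{align*}
\eps^{\kappa_f-N+1/2}\,\xi_f(\nu_{\eps,t})&\to\sum_{i\in I_e}t_if(\theta^{(i)})&&\text{for the private $f$ of $e$,}\\
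\xi_f(\nu_{\eps,t})&\to\xi_f(\nu)&&\text{for the shared $f$ of $e$.}
\end{align*}
By Lemma~\ref{lem:vanish}, $P_\eps$ vanishes on the common kernel of the forms on the left. The forms on the right are linearly independent, so every point of their common kernel is a limit of points in those kernels. Therefore
\begin{equation}\label{eq:limit}
P(\nu,t)=0\quad\text{if $t_i=0$ for all $i\in I_e$ and $\xi_f(\nu)=0$ for all shared $f$ of $e$.}
\end{equation}

\medskip\noindent\emph{Step 4: counting degrees.}
View $P$ as a polynomial in $t$, and let $t^\alpha Q(\nu)$ be its lexicographically leading term. Letting $t_1\gg t_2\gg\cdots\gg1$ shows that $Q(\nu)\geq0$ for $\nu\geq0$. Call a pair $e$ \emph{absent} if $t^\alpha$ contains no variable indexed by $I_e$. The degree of $t^\alpha$ is at least the number of pairs that are not absent.

Let $e$ be absent, and let $L_e\subseteq W$ be the common kernel of its shared functionals $\xi_f$. By \eqref{eq:limit}, $Q$ vanishes on $L_e$. By (iii), $L_e$ contains a point with a neighborhood in $W$ on which $Q\geq0$. So the gradient of $Q$ vanishes on an open subset of $L_e$, and hence on all of $L_e$.

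By (ii), we may use coordinates on $W$ that include all the shared $\xi_f$. We have shown that every monomial of $Q$ has degree at least two in the shared coordinates of each absent pair. Each shared coordinate belongs to at most two pairs. So $\deg Q$ is at least the number of absent pairs, and
\[
m=\deg t^\alpha+\deg Q\geq|B|(k-1).\qedhere
\]
\end{proof}

\subsection{Comparing the two theorems}

If $w$ satisfies \eqref{eq:wave} with $c\geq0$ on experiments, then the rule that pays $w(\ell)$ when $p\cdot v>0$, and zero otherwise, is truthful for those experiments. It is discontinuous in $p$ wherever $w\neq0$, whereas every rule \eqref{eq:form} is smooth in $p$. This has two consequences.

First, Theorem~\ref{thm:sim} needs full support. If peers may rule out outcomes, Theorem~\ref{thm:char}(a) forces $w=0$ on positive reports. Then no number of peers simulates any nontrivial contract.

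Second, Theorem~\ref{thm:char}(b) needs a bound on the number of agents. The vector $v=e_1/\pi_1-e_2/\pi_2$ has support of size two and is orthogonal to $\pi$. So the conclusion of (b) fails on every $\Omega$ once $n\geq2k-1$.

\begin{remark}
Both theorems need $k\geq3$. With two outcomes and one peer, the function $w(u)=(u_1-u_2)/(u_1+u_2)$ satisfies
\[
\E[w\mid Y=1]=-\E[w\mid Y=2]=\frac12\int\frac{(u_1-u_2)^2}{u_1+u_2}\,d\mu.
\]
One peer therefore suffices to ask which outcome is more likely, and the resulting truthful rule is not of the form \eqref{eq:form}.
\end{remark}

\section{Conclusion and discussion}

On a single task with at least three outcomes, a mechanism that asks only for forecasts and is truthful for every information structure must pay weighted conditional Shannon information. If no agent ever rules out an outcome, this remains true with fewer than $k$ agents. Under the same promise, every contract on the ground truth becomes available with $k(k-1)$ peers, and no smaller panel suffices.

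Several questions remain. For full-support experiments, the smallest number of agents that admits a truthful rule outside \eqref{eq:form} lies between $k$ and $2k-1$, and we have not determined it. For three or more agents, the admissible weights are described by the nonnegativity of \eqref{eq:loss}, and a more explicit description would be useful.

The panel mechanism is exact, but its scale $c$ is unknown to the designer and can be very small relative to the spread of the payments. It would be useful to know how much a larger panel can improve this ratio, particularly when information is costly to acquire.

\begin{thebibliography}{99}\small
\bibitem{aznag} A. Aznag, R. Bowers, R. Cummings, J. Hartline, M. vonAllmen and B. Waggoner. Sample complexity of peer prediction. arXiv:2608.16838, 2026.
\bibitem{bernardo} J. M. Bernardo. Expected information as expected utility. \emph{Annals of Statistics} 7, 1979.
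\bibitem{csz} Y. Chen, Y. Shen and S. Zheng. Truthful data acquisition via peer prediction. \emph{NeurIPS}, 2020. arXiv:2006.03992.
\bibitem{fw} R. Frongillo and J. Witkowski. A geometric perspective on minimal peer prediction. \emph{ACM Transactions on Economics and Computation} 5, 2017.
\bibitem{gneiting} T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. \emph{JASA} 102, 2007.
\bibitem{kong20} Y. Kong. Dominantly truthful multi-task peer prediction with a constant number of tasks. \emph{SODA}, 2020.
\bibitem{kong26} Y. Kong. Limits of finite-sample dependence measures under data processing inequality. arXiv:2606.14225, 2026.
\bibitem{ks18} Y. Kong and G. Schoenebeck. Water from two rocks: maximizing the mutual information. \emph{EC}, 2018. arXiv:1802.08887.
\bibitem{ks19} Y. Kong and G. Schoenebeck. An information theoretic framework for designing information elicitation mechanisms that reward truth-telling. \emph{ACM Transactions on Economics and Computation} 7, 2019.
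\bibitem{liu} Y. Liu, J. Wang and Y. Chen. Surrogate scoring rules. \emph{EC}, 2020. arXiv:1802.09158.
\bibitem{mccarthy} J. McCarthy. Measures of the value of information. \emph{PNAS} 42, 1956.
\bibitem{mrz} N. Miller, P. Resnick and R. Zeckhauser. Eliciting informative feedback: the peer-prediction method. \emph{Management Science} 51, 2005.
\bibitem{natarajan} N. Natarajan, I. Dhillon, P. Ravikumar and A. Tewari. Learning with noisy labels. \emph{NeurIPS}, 2013.
\bibitem{prelec} D. Prelec. A Bayesian truth serum for subjective data. \emph{Science} 306, 2004.
\bibitem{rockafellar} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{savage} L. J. Savage. Elicitation of personal probabilities and expectations. \emph{JASA} 66, 1971.
\bibitem{sy} G. Schoenebeck and F.-Y. Yu. Two strongly truthful mechanisms for three heterogeneous agents answering one question. \emph{WINE}, 2020.
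\bibitem{shuford} E. H. Shuford, A. Albert and H. E. Massengill. Admissible probability measurement procedures. \emph{Psychometrika} 31, 1966.
\bibitem{skc} S. Srinivasan, E. Karger and Y. Chen. Self-resolving prediction markets for unverifiable outcomes. arXiv:2306.04305, 2023.
\bibitem{witkowski} J. Witkowski, P. Atanasov, L. Ungar and A. Krause. Proper proxy scoring rules. \emph{AAAI}, 2017.
\bibitem{zyc} S. Zheng, F.-Y. Yu and Y. Chen. The limits of multi-task peer prediction. \emph{EC}, 2021. arXiv:2106.03176.
\end{thebibliography}

\appendix
\section{Additional proofs}

\begin{proof}[Proof of Lemma~\ref{lem:proper}]
The function $G(p)=p\cdot s(p)=\sup_{\hat p}p\cdot s(\hat p)$ is finite and convex on the open cone over $\Omega$, and $s(p)$ is a subgradient at $p$. A finite convex function on an open set is locally Lipschitz and differentiable almost everywhere, and its subgradient is unique where it is differentiable \cite{rockafellar}. So $s$ is locally bounded and equals $\nabla G$ almost everywhere. This gives the first statement.

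If $s$ agrees almost everywhere with a continuous map $\tilde s$, then $G$ has a continuous weak gradient. Hence $G$ is continuously differentiable, and $s=\nabla G=\tilde s$ everywhere.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prior}]
Let the priors be $\pi\neq\pi'$. Theorem~\ref{thm:char} gives two expressions for the payment. Up to terms that do not depend on $p$,
\[
\sum_{U\subseteq[m]}\lambda_U(q_U)\log K_U(p)=\sum_{U\subseteq[m]}\lambda'_U(q_U)\log K'_U(p),\qquad\sum_U\lambda_U=\sum_U\lambda'_U=0.
\]
Here $K_U(p)=\sum_yp_y\pi_y^{-|U|}\prod_{j\in U}q_j(y)$, and $K'_U$ is defined in the same way from $\pi'$. If a linear form in such an identity is proportional to none of the others, then its coefficient is zero. This follows by comparing the poles of the gradients.

Fix a profile $q$, and choose a generic profile $q^*$. For $T\subseteq[m]$, let $q^T$ agree with $q$ on $T$ and with $q^*$ elsewhere. We show by induction on $|T|$ that all coefficients vanish at $q^T$.

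If $U\not\supseteq T$, the coefficients of $U$ are the same as at $q^{T\cap U}$, so they vanish by induction. For distinct $U,U'\supseteq T$, genericity of $q^*$ ensures that no form indexed by $U$ is proportional to one indexed by $U'$. For $U\neq\emptyset$, the forms $K_U$ and $K'_U$ are not proportional, because $\pi\neq\pi'$. So the coefficients with $U\supsetneq T$ vanish. The coefficients on each side sum to zero, so those with $U=T$ vanish too. Taking $T=[m]$ shows that the payment at $q$ does not depend on $p$.
\end{proof}

\end{document}
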